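# Hybrid Steepest Descent Method for Constrained Generalized Pseudoinverses: Sharp Dimension Bounds for Slow Data

Claude

*Autonomous unpublished manuscript*

We study how fast the hybrid steepest descent method, with steps $c/n$ and $c$ large enough, approaches the constrained generalized pseudoinverse of an operator $A$ with values in $\mathbb R^m$. The constraint set $K$ is any closed convex set. Call a right-hand side $\gamma$-slow if the error is not $O(n^{-\gamma})$. The interior of $A(K)$ contains no $\gamma$-slow points for $\gamma\le 1/2$, and for $1/2<\gamma\le1$ they form a null set for the Hausdorff measure of dimension $m-2+2\gamma$. If $K\subset\mathbb R^d$, then for almost every $A$ there are no $\gamma$-slow points outside $A(K)$ for $\gamma<1/m$, and for $1/m\le\gamma<1$ they have dimension at most $m+1-1/\gamma$. The two dimension bounds are attained for $1/2<\gamma<1$ and $1/m<\gamma<1$, respectively. In finite dimensions, the error is $O(1/n)$ for almost every matrix and almost every right-hand side for which the pseudoinverse exists.

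## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to\mathbb R^m$ be a nonzero bounded linear operator. Let $\theta:H\to\mathbb R$ be a differentiable convex function whose gradient $\theta'$ is $k$-Lipschitzian and $\eta$-strongly monotone. For $b\in\mathbb R^m$, put
$$f(x)=\tfrac12|Ax-b|^2,\qquad S_b=\operatorname{argmin}_K f,\qquad D=\{b:S_b\neq\emptyset\}.$$
For $b\in D$, the *constrained generalized pseudoinverse* $x^*=\hat A_{K,\theta}(b)$ is the minimizer of $\theta$ on $S_b$. It is the unique solution of the variational inequality
$$x^*\in S_b,\qquad\langle\theta'(x^*),x-x^*\rangle\ge0,\quad\forall x\in S_b.\tag{1.1}$$

Problem (1.1) is a basic application of Yamada's hybrid steepest descent method [1]; see Xu and Kim [2]. Yu and Chen [3] treated it by a relaxed scheme with variable parameters. Their scheme also contains a mapping $g$ that must fix the unknown solution. We take $g=I$, which removes the corresponding term and leaves the following method.

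**Algorithm 1.1.** Let $0<\tau\le\|A\|^{-2}$, $\{\alpha_n\}\subset[0,\bar\alpha]\subset[0,1)$, and $\lambda_n=c/n$, where $\kappa:=c\eta(1-\bar\alpha)>1$. Put $Tx=P_K(x-\tau A^*(Ax-b))$. Starting from any $u_0\in H$, compute
$$y_n=Tu_{n-1},\qquad u_n=\alpha_nu_{n-1}+(1-\alpha_n)\bigl(y_n-\lambda_n\theta'(y_n)\bigr),\quad n\ge1.\tag{1.2}$$

The convergence theorems in [1–3] give no rate. Körnlein [4] obtained rates of metastability for Yamada's method, and Sabach and Shtern [5] proved an $O(1/n)$ bound on the values of $f$ for a closely related method. Bounds on the distance to $x^*$ usually rest on a hypothesis about the particular solution, such as a source condition in Tikhonov regularization [6–8] or an error bound in bilevel optimization [9]. For a general $K$, such hypotheses can fail and are hard to verify.

The pseudoinverse is a function of $b$, so we ask a different question: *if nothing is assumed about $K$, for how many right-hand sides can the method be slow?* For $0<\gamma\le1$, define
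$$\Sigma_\gamma=\Bigl\{b\in D:\ \sup_n n^\gamma\|u_n-x^*\|=\infty\Bigr\}.$$
The answer differs for consistent and inconsistent data. Below, $\dim$ denotes Hausdorff dimension.

| Data | Assumptions | No slow data if | Otherwise, $\dim$ is at most |
|---|---|---|---|
| $b\in\operatorname{int}A(K)$ | any $H$, every $A$ | $\gamma\le1/2$ | $m-2+2\gamma$ |
| $b\notin A(K)$ | $H=\mathbb R^d$, almost every $A$ | $\gamma<1/m$ | $m+1-1/\gamma$ |

In both rows, the slow data for $\gamma=1$ have Lebesgue measure zero. The dimension bounds are attained for $1/2<\gamma<1$ and $1/m<\gamma<1$, respectively. The second row is false if "almost every" is replaced by "every". All results hold for every choice of parameters and initial point in Algorithm 1.1.

The closest earlier results concern generic optimization problems. Quadratic growth is known for almost every linear perturbation of a convex or semialgebraic objective [10, 11]. However, varying $b$ produces only perturbations in the range of $A^*$. Ross and Witt Nyström [12] proved almost everywhere differentiability of certain argmin functions. The theorem of Ewald, Larman, and Rogers [13] and its extension by Zalgaller (see [14, Section 2.3]) imply, for compact $K\subset\mathbb R^d$ and almost every $A$, that $S_b$ is a singleton for all $b\notin A(K)$. The second row of the table makes this uniqueness quantitative. To our knowledge, neither dimension law has been stated before.

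Section 3 treats consistent data and Section 4 treats inconsistent data. Section 5 combines them.

## 2. Preliminaries

We write $e_n=\|u_n-x^*\|$, and $\mathcal H^s$ for the $s$-dimensional Hausdorff measure. The letter $C$ denotes constants that may change from line to line.

We use three standard facts. The mapping $T$ is nonexpansive and $\operatorname{Fix}(T)=S_b$ [2]. For $0<\lambda\le1/k$, the mapping $I-\lambda\theta'$ is $(1-\eta\lambda)$-Lipschitzian. Finally, by [15, Lemma 2.3],
$$\|Tu-x\|^2\le\|u-x\|^2+2\tau\bigl(f(x)-f(Tu)\bigr),\quad u\in H,\ x\in K.\tag{2.1}$$

**Lemma 2.1.** *Let $b\in D$. Then $\{u_n\}$ is bounded, $\|y_n-x^*\|\le e_{n-1}$, and for $x\in K$,*
$$\|u_n-x\|^2-\|u_{n-1}-x\|^2\le(1-\alpha_n)\Bigl[2\tau\bigl(f(x)-f(y_n)\bigr)+2\lambda_n\langle\theta'(y_n),x-y_n\rangle+\lambda_n^2\|\theta'(y_n)\|^2\Bigr].\tag{2.2}$$

*Proof.* The bound on $y_n$ follows from $Tx^*=x^*$. For large $n$, it gives $e_n\le\max\{e_{n-1},\|\theta'(x^*)\|/\eta\}$. Inequality (2.2) follows from (2.1) and the convexity of $\|\cdot\|^2$. ∎

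**Lemma 2.2.** *Let $d_n\ge0$ and $0<\gamma\le1$. Then $d_n=O(n^{-\gamma})$ under either of the following conditions, assumed for all large $n$:*

(i) $d_n\le(1-\kappa/n)d_{n-1}+a_n$, *where* $\kappa>1$, $a_n\ge0$, *and* $\sum_{j\ge n}a_j=O(n^{-\gamma})$;

(ii) $d_n\le d_{n-1}-c_1d_{n-1}^{1/\gamma}+c_2/n$, *where* $c_1,c_2>0$.

*Proof.* In case (i), iteration gives $d_n\le Cn^{-\kappa}(1+\sum_{j\le n}j^\kappa a_j)$. Splitting the sum into dyadic blocks shows that it is $O(n^{\kappa-\gamma})$.

In case (ii), take $n_1$ so large that, for $n>n_1$, the recursion holds and $(n-1)^{-\gamma}-n^{-\gamma}\le c_1/(4n)$. Let $M\ge\max\{2,2c_2,4c_2/c_1,n_1^\gamma d_{n_1}\}$, and suppose $d_{n-1}\le M(n-1)^{-\gamma}$. If $d_{n-1}\le Mn^{-\gamma}/2$, then $d_n\le Mn^{-\gamma}$ at once. Otherwise $d_{n-1}^{1/\gamma}\ge M/(2n)$, and
$$d_n\le Mn^{-\gamma}+\frac{c_1M}{4n}-\frac{c_1M}{2n}+\frac{c_2}n\le Mn^{-\gamma}.\qquad∎$$

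The next lemma is a form of a known fact about pointwise regularity of convex functions; compare [16].

**Lemma 2.3.** *Let $v$ be a finite convex function on an open convex set $\Omega\subset\mathbb R^m$, and let $0<\beta\le1$. For $\mathcal H^{m-1+\beta}$-almost every $b\in\Omega$ and every $w_0\in\partial v(b)$,*
$$\sup\{|w-w_0|:w\in\partial v(z),\ |z-b|\le r\}=O(r^\beta)\quad(r\to0).\tag{2.3}$$

*Proof.* The distribution $\mu=\Delta v$ is a Radon measure. By [17, Theorem 6.9], $\mu(B(b,t))=O(t^{m-1+\beta})$ at $\mathcal H^{m-1+\beta}$-almost every $b$. Fix such a point and put $U=v-v(b)-\langle w_0,\cdot-b\rangle\ge0$. The mean of $U$ over the sphere of radius $r$ about $b$ is a constant multiple of $\int_0^rt^{1-m}\mu(B(b,t))\,dt=O(r^{1+\beta})$. The sub-mean-value inequality gives $U=O(r^{1+\beta})$ on $B(b,r/2)$. By convexity, the subgradients of $U$ on $B(b,r/4)$ are $O(r^\beta)$. ∎

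We also need the following special case of the mass transference principle.

**Lemma 2.4** [18]. *Let $\delta_j,r_j\to0$ be positive, with $\log\delta_j/\log r_j\to\vartheta\in(0,1)$. Suppose that $F_j$ is $\delta_j$-dense in $\mathbb R^l$ for all large $j$. Then the set of points lying within $r_j$ of $F_j$ for infinitely many $j$ meets every open ball in a set of dimension at least $l\vartheta$.*

In both sharpness constructions we use $N_j=2^{j!}$, $j\ge1$. Any fixed power of $2^jN_{j-1}$ is then $N_j^{o(1)}$.

## 3. Hybrid steepest descent method with consistent data

**Theorem 3.1.** *Let $\Omega=\operatorname{int}A(K)$. Then $\Sigma_{1/2}\cap\Omega=\emptyset$, and*
$$\mathcal H^{m-2+2\gamma}(\Sigma_\gamma\cap\Omega)=0,\qquad 1/2<\gamma\le1.$$

*Proof.* Define $v(z)=\inf\{\theta(x):x\in K,\ Ax=z\}$. This function is convex, and it is finite on $\Omega$. Fix $b\in\Omega$ and $w_0\in\partial v(b)$. We divide the proof into three steps.

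*Step 1. We bound the length of a regularization path.* Put $q=\tau A\theta'(x^*)$. For $\lambda>0$, let $x_\lambda$ be the minimizer on $K$ of
$$\theta(x)-\langle q,Ax\rangle+\frac\tau{2\lambda}|Ax-b|^2.$$
Put $z_\lambda=Ax_\lambda$ and $p_\lambda=\tau(b-z_\lambda)/\lambda$. Also put $x_0=x^*$, $z_0=b$, and $p_0=w_0-q$. For every $\lambda\ge0$, the point $x_\lambda$ minimizes $\theta-\langle q+p_\lambda,A\,\cdot\rangle$ on $K$. Hence $q+p_\lambda\in\partial v(z_\lambda)$, $x_\lambda=\hat A_{K,\theta}(z_\lambda)$, and
$$\langle\theta'(x_\lambda)-A^*(q+p_\lambda),x-x_\lambda\rangle\ge0,\quad\forall x\in K.\tag{3.1}$$

Let $0\le\lambda<\lambda'$. Adding two instances of (3.1), as in the usual Bregman estimate [7], gives
$$\tau\eta\|x_\lambda-x_{\lambda'}\|^2\le\langle p_\lambda-p_{\lambda'},\lambda'p_{\lambda'}-\lambda p_\lambda\rangle.$$
The right side equals
$$\tfrac12(\lambda'-\lambda)\bigl(|p_\lambda|^2-|p_{\lambda'}|^2\bigr)-\tfrac12(\lambda+\lambda')|p_\lambda-p_{\lambda'}|^2.$$
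Thus $|p_\lambda|$ is nonincreasing. By the Cauchy–Schwarz inequality, the length $L(\lambda,\lambda')$ of the path $t\mapsto x_t$ on $[\lambda,\lambda']$ satisfies
$$2\tau\eta\,L(\lambda,\lambda')^2\le(\lambda'-\lambda)\bigl(|p_\lambda|^2-|p_{\lambda'}|^2\bigr).\tag{3.2}$$

In particular, $L(0,\lambda)=O(\lambda^{1/2})$ for every $b\in\Omega$. Moreover,
$$|z_\lambda-b|\le\lambda|p_0|/\tau,\qquad|p_0|^2-|p_\lambda|^2\le2|p_0|\,|p_0-p_\lambda|.$$
Therefore $L(0,\lambda)=O(\lambda^\gamma)$ whenever (2.3) holds with $\beta=2\gamma-1$. By Lemma 2.3, it remains to show that $L(0,\lambda)=O(\lambda^\gamma)$ implies $e_n=O(n^{-\gamma})$.

*Step 2. The iterates follow the path.* Put $\xi_n=x_{\lambda_n}-\lambda_n\theta'(x_{\lambda_n})$. By (3.1) and the definition of $T$,
$$\begin{aligned}x_{\lambda_n}&=P_K\bigl(\xi_n-\tau A^*(z_{\lambda_n}-b)+\lambda_n\tau A^*A\theta'(x^*)\bigr),\\ T\xi_n&=P_K\bigl(\xi_n-\tau A^*(z_{\lambda_n}-b)+\lambda_n\tau A^*A\theta'(x_{\lambda_n})\bigr).\end{aligned}$$
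Consequently $\|T\xi_n-x_{\lambda_n}\|\le\lambda_n\epsilon_n$, where
$$\epsilon_n=\tau\bigl\|A^*A\bigl(\theta'(x_{\lambda_n})-\theta'(x^*)\bigr)\bigr\|\le kL(0,\lambda_n).$$
For large $n$, the $(1-\eta\lambda_n)$-contraction $(I-\lambda_n\theta')T$ therefore moves $\xi_n$ by at most $\lambda_n\epsilon_n$. From (1.2), we obtain
$$\|u_n-\xi_n\|\le\Bigl(1-\frac\kappa n\Bigr)\|u_{n-1}-\xi_{n-1}\|+\|\xi_n-\xi_{n-1}\|+\lambda_n\epsilon_n.\tag{3.3}$$
Also,
$$\|\xi_n-\xi_{n-1}\|\le L(\lambda_n,\lambda_{n-1})+C(\lambda_{n-1}-\lambda_n).\tag{3.4}$$

*Step 3. We conclude.* Suppose that $L(0,\lambda)=O(\lambda^\gamma)$. The sums from $n$ to $\infty$ of the last two terms in (3.3) are then $O(n^{-\gamma})$. Lemma 2.2(i) gives $\|u_n-\xi_n\|=O(n^{-\gamma})$. Since $\|\xi_n-x^*\|\le L(0,\lambda_n)+C\lambda_n$, the proof is complete. ∎

The bound is attained already by the minimum-norm pseudoinverse.

**Theorem 3.2.** *Let $m\ge1$, $1/2<\gamma<1$, $H=\mathbb R^{m+2}$, and $\theta=\frac12\|\cdot\|^2$. There are $K$ and $A$ such that*
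$$\dim\bigl(\Sigma_\gamma\cap\operatorname{int}A(K)\bigr)=m-2+2\gamma.$$

*Proof.* Only the lower bound is needed. It suffices to treat $m=1$, with $Ax=x_1$ on $\mathbb R^3$. For larger $m$, use $K\times\mathbb R^{m-1}$ and the operator $(x,z)\mapsto(x_1,z)$; the iteration then decouples.

*Step 1. We construct $K$.* We prescribe the solution map through a convex hull, an idea from inverse parametric programming [19]. Put
$$\ell_j=(16^jN_j)^{-1/(2\gamma-1)},\qquad h_j=2^j\ell_j^\gamma,\qquad t_j(z)=\operatorname{dist}(z,N_j^{-1}\mathbb Z),$$
$$\phi_j=h_j(1-t_j/\ell_j)_+,\qquad W_j=6\cdot2^j(h_j/\ell_j)^2\,\mathbf 1_{\{t_j\le2\ell_j\}}.$$
Then $N_j\ell_j\le16^{-j}$ and $h_j\le2^{-j}/N_j$. The integral of $W_j$ over one period is $24\cdot2^{-j}/N_j$. Let $\phi=\sum_j\phi_j$, and define $V\in C^1[0,1]$ by
$$V(0)=0,\qquad V'(0)=4,\qquad V''=6+\sum_jW_j.$$

Take $z,z_0\in[0,1]$. Write $\Delta$ for increments from $z_0$ to $z$, and $J$ for the interval between these points. Put $\delta=\min\{\ell_j,|\Delta z|\}$, so that $|\Delta\phi_j|\le\delta h_j/\ell_j$. If $\Delta\phi_j\ne0$, then $t_j<\ell_j$ at an endpoint of $J$. So $W_j$ takes its maximum on a subinterval of $J$ of length $\delta$. Hence
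$$\int_J|z-t|W_j(t)\,dt\ge3\cdot2^j|\Delta\phi_j|^2.$$
Summing and using the Cauchy–Schwarz inequality, we get
$$\Delta V-V'(z_0)\Delta z\ge3|\Delta z|^2+3|\Delta\phi|^2.\tag{3.5}$$

Put $\psi=(R+V-z^2-\phi^2)^{1/2}$. Since $V$ is Lipschitzian and $\phi$ is bounded, a large constant $R$ ensures $|\Delta\psi|\le|\Delta z|+|\Delta\phi|$. Let $X(z)=(z,\phi(z),\psi(z))$ and $K=\operatorname{conv}X([0,1])$, a compact set. We have $\|X\|^2=R+V$, and (3.5) yields
$$2\langle X(z_0),\Delta X\rangle=\Delta V-\|\Delta X\|^2\ge V'(z_0)\Delta z.$$
Thus $2\langle X(z_0),x-X(z_0)\rangle\ge V'(z_0)(Ax-z_0)$ for all $x\in K$. It follows that $\hat A_{K,\theta}=X$ and $v=(R+V)/2$ on $A(K)=[0,1]$.

*Step 2. We exhibit slow data.* Let $E$ be the set of $b\in(0,1)$ such that $t_j(b)\le\ell_j/2$ for infinitely many $j$. Lemma 2.4 gives $\dim E\ge2\gamma-1$. Fix $b\in E$, and let $j\to\infty$ along these indices.

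We use the notation of Theorem 3.1. For small $\lambda$, we have $p_\lambda=V'(z_\lambda)/2-\tau b\in[1,C]$. Put $n=\lfloor c/(6\tau\ell_j)\rfloor$. For $n\le i\le2n$, the point $z_{\lambda_i}$ lies in $I=[b-C\ell_j,b-3\ell_j]$. On this interval, $\phi_j=W_j=0$ for large $j$.

For $i<j$, both $\sup W_i$ and the Lipschitz constant of $\phi_i$ are at most $N_j^{o(1)}$. For $i>j$, we have $1/N_i\le\ell_j$ once $j$ is large. Hence $h_i\le2^{-i}\ell_j$ and $\int_IW_i\le C2^{-i}\ell_j$. Since $h_j/\ell_j\ge N_j^{1-\gamma}$, we conclude that
$$\int_IV''\le N_j^{o(1)}\ell_j,\qquad \phi(b)-\phi(z_{\lambda_n})\ge h_j/2-o(h_j).\tag{3.6}$$

By (3.2) and (3.6), $L(\lambda_{2n},\lambda_n)\le N_j^{o(1)}\ell_j=o(h_j)$. In this example $\epsilon_i=\tau|z_{\lambda_i}-b|=O(\ell_j)$ for $n\le i\le 2n$. Thus (3.3) and (3.4) give
$$\|\xi_{2n}-\xi_n\|=o(h_j),\qquad\|u_{2n}-\xi_{2n}\|\le e^{-\kappa/2}\|u_n-\xi_n\|+o(h_j).$$
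If $b\notin\Sigma_\gamma$, then $e_n+e_{2n}=O(\ell_j^\gamma)=o(h_j)$. The last display then implies $(1-e^{-\kappa/2})\|\xi_n-x^*\|=o(h_j)$. But (3.6) gives $\|\xi_n-x^*\|\ge h_j/2-o(h_j)$. This contradiction proves $E\subset\Sigma_\gamma$. ∎

## 4. Hybrid steepest descent method with inconsistent data

We first relate the rate to the growth of $f$.

**Lemma 4.1.** *Let $b\in D$, $0<\gamma\le1$, and $p=1+1/\gamma$.*

(i) *If the inequality*
$$\|x-x^*\|^p\le C\bigl(f(x)-f(x^*)\bigr)\tag{4.1}$$
*holds on a set containing all $y_n$, then $b\notin\Sigma_\gamma$.*

(ii) *Suppose that there are $x_j\in K$, positive numbers $\rho_j\to0$, and $c_0>0$ with*
$$\|x_j-x^*\|=O(\rho_j),\qquad\langle\theta'(x^*),x_j-x^*\rangle\le-c_0\rho_j,\qquad f(x_j)-f(x^*)=o(\rho_j^p).$$
*Then $b\in\Sigma_\gamma$.*

*Proof.* (i) Put $a_n=\|y_n-x^*\|$. By (2.1) and (4.1), $a_n^2+c_1a_n^p\le e_{n-1}^2$ for some $c_1>0$. Recall that $\{e_n\}$ is bounded and $p\ge2$. Considering separately $a_n\le e_{n-1}/2$ and $a_n>e_{n-1}/2$, we obtain $a_n\le e_{n-1}-c_2e_{n-1}^{p-1}$ for some $c_2>0$. Hence
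$$e_n\le e_{n-1}-(1-\bar\alpha)c_2e_{n-1}^{1/\gamma}+C/n,$$
and Lemma 2.2(ii) applies.

(ii) Suppose that $e_n=O(n^{-\gamma})$. The hypothesis allows us to choose integers $n_j$ with
$$n_j^{-\gamma}=o(\rho_j),\qquad n_j\bigl(f(x_j)-f(x^*)\bigr)=o(\rho_j).$$
Sum (2.2), with $x=x_j$, over $n_j<n\le2n_j$. The left side is $O(\rho_j^2)$. On the right side,
$$f(y_n)\ge f(x^*),\qquad\langle\theta'(y_n),x_j-y_n\rangle\le-c_0\rho_j+o(\rho_j).$$
Also $\sum\lambda_n\ge c/2$ and $\sum\lambda_n^2=o(\rho_j)$ over this range. So the right side is at most $-(1-\bar\alpha)cc_0\rho_j+o(\rho_j)$, a contradiction. ∎

**Example 4.2.** Let $K=\{(z,t):|z|\le1/2,\ t\ge e^{-1/z^2}\}$, with $e^{-1/z^2}$ read as $0$ at $z=0$. Let $A(z,t)=t$ and $\theta(x)=\frac12\|x-(1,0)\|^2$. For $b<0$, we have $x^*=0$. Lemma 4.1(ii), with $x_j=(\rho_j,e^{-1/\rho_j^2})$, shows that every $b<0$ belongs to every $\Sigma_\gamma$. Thus some matrices must be excluded.

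Now let $K\subset\mathbb R^d$ be compact and convex, and let $0<h\le\rho\le1$. For an $m\times d$ matrix $A$ and $1\le i\le d$, let $Z_i(A)$ be the set of points $A\bar x+\nu$ with the following properties:

- $\bar x\in K$, and $\nu$ is an outer unit normal to $A(K)$ at $A\bar x$;
- some $x\in K$ satisfies
$$|x_i-\bar x_i|\ge\rho,\qquad\langle\nu,A\bar x-Ax\rangle+|Ax-A\bar x|^2\le h.\tag{4.2}$$

Let $\mathcal N_i(A)$ be the largest number of points of $Z_i(A)$ with mutual distances at least $\rho$. By compactness, $\mathcal N_i$ is upper semicontinuous, hence measurable.

The following estimate adapts the covering argument of [13], which uses Macbeath regions. Here the regions are truncated at scale $\rho$, so that they also count the places where $K$ is nearly flat.

**Lemma 4.3.** *For every $R>0$, there is $C$, independent of $h$ and $\rho$, such that*
$$\int_{\|A\|\le R}\mathcal N_i(A)\,dA\le Ch\rho^{-m-1}.$$

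*Proof.* Write $Ax=A_0x+x_i\xi$, where $\xi\in\mathbb R^m$ is the $i$th column of $A$. By Fubini's theorem, it suffices to fix $A_0$ with $\|A_0\|\le R$ and integrate over $|\xi|\le R$. Put
$$Q=\{(A_0x+w,x_i):x\in K,\ |w|\le1\}\subset\mathbb R^{m+1},\qquad\pi_\xi(z,t)=z+t\xi.$$
Let $B$ be the closed unit ball of $\mathbb R^{m+1}$, and put $Q_2=Q+2hB$. Let $\Lambda$ consist of those $P\in Q+hB$ for which $\langle\mathbf n,P\rangle\ge\max_Q\langle\mathbf n,\cdot\rangle$ for some unit vector $\mathbf n$. For $P\in Q_2$, define the symmetric convex set
$$M(P)=\{u:|u|\le\rho,\ P\pm u\in Q_2\}.$$

*Step 1. We choose a packing.* If $w\in\frac13M(P)$, then
$$\tfrac23M(P)\subset M(P+w)\subset\tfrac43M(P).$$
These inclusions follow from the identities
$$P+w\pm\tfrac23u=\tfrac13(P+3w)+\tfrac23(P\pm u),\qquad P\pm\tfrac34u=\tfrac34(P+w\pm u)+\tfrac14(P-3w).$$
Consequently, if $P+\frac13M(P)$ meets $P'+\frac13M(P')$, then $M(P)\subset2M(P')$ and $|P-P'|\le\rho$.

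Choose a maximal family of points $P_l\in\Lambda$ for which the sets $P_l+\frac13M(P_l)$ are disjoint. It is finite, because $M(P)\supset hB$ for $P\in\Lambda$. If $P\in\Lambda$ and $u\in M(P)$, then $P-u\in Q_2$ gives
$$\langle\mathbf n,P+u\rangle\ge\max_{Q_2}\langle\mathbf n,\cdot\rangle-4h.$$
So all the chosen sets lie in $Q_2$ and within $4h$ of its boundary. This layer has volume at most $4h$ times the surface area of $Q_2$. Therefore
$$\sum_l\operatorname{vol}M(P_l)\le Ch.\tag{4.3}$$

*Step 2. We cover $Z_i(A)$.* Let $\zeta=A\bar x+\nu\in Z_i(A)$, and take $x$ as in (4.2). Put $\Delta=Ax-A\bar x$. Then $|\nu-\Delta|^2\le1+2h$. Thus the points
$$(A_0\bar x+\nu,\bar x_i),\qquad(A_0x+\nu-\Delta,x_i)$$
belong to $Q+hB$. They are at least $\rho$ apart, and both lie on the line $\pi_\xi^{-1}(\zeta)$. Their midpoint $P$ belongs to $\Lambda$, since $\langle\nu,\zeta\rangle=\max_Q\langle\nu,\pi_\xi\cdot\rangle$.

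Let $a(\xi)$ be the unit vector in the direction $(-\xi,1)$. Then $\frac\rho2a(\xi)\in M(P)$. By maximality, some $l$ satisfies
$$\tfrac\rho4a(\xi)\in M(P_l),\qquad|\zeta-\pi_\xi P_l|\le C\rho.$$
Hence $\mathcal N_i(A)\le C\,\#\{l:\frac\rho4a(\xi)\in M(P_l)\}$.

For fixed $l$, the set $M(P_l)$ contains the cone of radius $\rho/4$ over all directions $a(\xi)$ counted here. The corresponding $\xi$ with $|\xi|\le R$ therefore form a set of measure at most $C\rho^{-m-1}\operatorname{vol}M(P_l)$. Now apply (4.3). ∎

**Theorem 4.4.** *Let $K\subset\mathbb R^d$ be nonempty, closed, and convex. For every $m\times d$ matrix $A$ outside a null set depending only on $K$ and $m$, the following hold:*

(i) $\Sigma_\gamma\setminus A(K)=\emptyset$ *for* $0<\gamma<1/m$;

(ii) $\dim(\Sigma_\gamma\setminus A(K))\le m+1-1/\gamma$ *for* $1/m\le\gamma<1$;

(iii) $\Sigma_1\setminus A(K)$ *has Lebesgue measure zero.*

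*Proof.* For each $b\in D$, the point $x^*$ and all $y_n$ lie in the intersection of $K$ with a closed ball about $0$ of integer radius. By Lemma 4.1(i), it suffices to prove the following for compact $K$. The set of $b\notin A(K)$ for which (4.1) fails on $K$, at some minimizer $x^*$ of $f$, satisfies the stated bounds. Since $\Sigma_\gamma$ increases with $\gamma$, it also suffices to consider rational $\gamma$.

For $b\notin A(K)$, write $b=Ax^*+r\nu$, where $r>0$ and $\nu$ is an outer unit normal to $A(K)$ at $Ax^*$.

*Step 1. We prove* (i) *and* (ii). Let $p=1+1/\gamma$. Denote by $Z_{ij}(A)$ and $\mathcal N_{ij}(A)$ the objects of Lemma 4.3 for $\rho=2^{-j}$ and $h=2^{-jp}$. If $s\ge0$ and $s>m+1-p$, that lemma gives
$$\sum_{i,j}2^{-js}\mathcal N_{ij}(A)<\infty\quad\text{for almost every }A.$$
The set $Z_{ij}(A)$ is covered by $\mathcal N_{ij}(A)$ balls of radius $2^{-j}$. Put $Z=\limsup_j\bigcup_iZ_{ij}(A)$. For almost every $A$, the set $Z$ is therefore empty if $p>m+1$, and $\dim Z\le m+1-p$ otherwise.

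For $x\in K$, we have
$$f(x)-f(x^*)=r\langle\nu,Ax^*-Ax\rangle+\tfrac12|Ax-Ax^*|^2,$$
and both terms are nonnegative. Suppose that $Ax^*+\nu\notin Z$. Then, for all large $j$ and all $x\in K$,
$$\|x-x^*\|_\infty\ge2^{-j}\quad\Longrightarrow\quad f(x)-f(x^*)\ge\min\{r,1/2\}\,2^{-jp}.$$
Since $K$ is bounded, this gives (4.1).

Thus every exceptional $b$ lies in the image of $Z\times(0,\infty)$ under the locally Lipschitzian mapping
$$(\zeta,r)\mapsto P_{A(K)}\zeta+r(\zeta-P_{A(K)}\zeta).$$
This image is empty if $p>m+1$. Otherwise its dimension is at most $m+2-p=m+1-1/\gamma$.

*Step 2. We prove* (iii). The function $G(A,b)=\min_{x\in K}\frac12|Ax-b|^2$ is semiconcave, being a minimum of quadratics in $(A,b)$ with uniformly bounded Hessians. By Alexandrov's theorem, it has a second-order expansion at almost every $(A,b)$. Fix such a pair with $b\notin A(K)$.

For every matrix $E$, we have $G(A+E,b+Ex^*)\le f(x^*)=G(A,b)$. So the linear term of the expansion vanishes in these directions. Hence, for small $E$,
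$$G(A+E,b+Ex^*)\ge f(x^*)-C\|E\|^2.$$
Given $x\in K$, put $\delta=\|x-x^*\|$ and $E=\varepsilon\nu(x-x^*)^{\mathsf T}$, where $\varepsilon>0$ is small. Since $\langle\nu,Ax-b\rangle\le-r$,
$$f(x^*)-C\varepsilon^2\delta^2\le\tfrac12|Ax-b+\varepsilon\delta^2\nu|^2\le f(x)-\varepsilon r\delta^2+\tfrac12\varepsilon^2\delta^4.$$
As $K$ is bounded, a sufficiently small $\varepsilon$, independent of $x$, gives (4.1) with $p=2$. Fubini's theorem completes the proof. ∎

For each $\gamma\in(1/m,1)$, a single constraint set attains the bound for almost all matrices.

**Theorem 4.5.** *Let $m\ge2$, $1/m<\gamma<1$, $H=\mathbb R^{m+1}$, and $\theta=\frac12\|\cdot\|^2$. There is a closed convex set $K$ such that, for almost every $A$,*
$$\dim\bigl(\Sigma_\gamma\setminus A(K)\bigr)=m+1-1/\gamma.$$

*Proof.* By Theorem 4.4, only the lower bound is needed. Put $l=m-1$, and write $z=(z',z_m)\in\mathbb R^l\times\mathbb R$ for vectors in $\mathbb R^m$.

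*Step 1. We construct $K$.* Put $\rho_j=2^{-j}/N_j$ and $\varepsilon_j=2^{-j}\rho_j^{1/\gamma}$. Let $w_j$ equal $\rho_j/\varepsilon_j$ within distance $\varepsilon_j$ of $N_j^{-1}\mathbb Z$, and $0$ elsewhere. Define
$$\chi(y)=y+\sum_j\int_0^yw_j(t)\,dt.$$
For every interval $I$, we have $\int_Iw_i\le2^{1-i}|I|+4\rho_i$. Therefore
$$|\chi(y)-\chi(\tilde y)|\le C_j|y-\tilde y|+4/N_j,\qquad C_j=3+\sum_{i<j}\rho_i/\varepsilon_i=N_j^{o(1)}.\tag{4.4}$$
Thus $\chi$ is an odd increasing homeomorphism of $\mathbb R$ with linear growth. We apply it to vectors coordinatewise. Let
$$\psi(z)=\sum_{i=1}^m\int_0^{z_i}\chi^{-1}(t)\,dt,\qquad K=\{(z,t):t\ge\psi(z)\}.$$
The function $\psi$ is even, strictly convex, superlinear, and $C^1$, with $\nabla\psi=\chi^{-1}$. For $q\in\mathbb Z^m$, the definition of $w_j$ gives
$$|z-\chi(q/N_j)|_\infty\le\rho_j\quad\Longrightarrow\quad|\nabla\psi(z)-q/N_j|_\infty\le\varepsilon_j.\tag{4.5}$$

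*Step 2. We select the matrices.* Put $\beta_j=N_j\varepsilon_j<1$ and $R_j=\lceil(2^j/\beta_j)^{1/l}\rceil$. We claim that almost every $\omega'\in\mathbb R^l$ has the following property for all large $j$:
$$\{\langle q',\omega'\rangle:q'\in\{0,\dots,2R_j\}^l\}\ \text{ meets every closed arc of length }2\beta_j\text{ in }\mathbb R/\mathbb Z.\tag{4.6}$$

Let $U\subset\mathbb R/\mathbb Z$ be the union of the arcs $\langle q',\omega'\rangle+[0,\beta_j]$ over $q'\in\{0,\dots,R_j-1\}^l$. For $(\omega',t)$ uniformly distributed on the torus, the variables $t-\langle q',\omega'\rangle$ are uniform and pairwise independent. By Chebyshev's inequality, $t\notin U$ with probability at most $(R_j^l\beta_j)^{-1}\le2^{-j}$. Hence $|U|>1/2$ except on a set of $\omega'$ of measure at most $2^{1-j}$. If $|U|>1/2$, then $U+U=\mathbb R/\mathbb Z$, which gives (4.6). The Borel–Cantelli lemma proves the claim.

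Almost every $A$ has rank $m$ and kernel spanned by $a=(\omega,\sigma)$, where $\omega=(\omega',1)$, $\omega'$ satisfies (4.6), and $\sigma\ne0$. Indeed, when the other columns form an invertible matrix, $(\omega',\sigma)$ is an invertible linear function of the $m$th column. The reflection $(z,t)\mapsto(-z,t)$ preserves $K$ and $\theta$, so we may assume that $\sigma>0$.

*Step 3. We describe the boundary of $A(K)$.* Put $\pi z=z'-z_m\omega'$. For $\zeta\in\mathbb R^l$, let $s_\zeta$ be the unique minimizer of
$$F_\zeta(s)=\psi\bigl((\zeta,0)+s\omega\bigr)-\sigma s.$$
Put $z_\zeta=(\zeta,0)+s_\zeta\omega$ and $x_\zeta=(z_\zeta,\psi(z_\zeta))$.

The operator $\Pi(z,t)=(\pi z,t-\sigma z_m)$ has the same kernel as $A$. So $A=J\Pi$ for an invertible $J$. The set $\Pi(K)$ is the epigraph of the finite convex function $\zeta\mapsto\min F_\zeta$. The only point of $K$ above its boundary point with first component $\zeta$ is $x_\zeta$.

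Consequently, $A(K)$ is closed. If $\nu$ is an outer unit normal to it at $Ax_\zeta$, then
$$b=Ax_\zeta+r\nu,\quad r>0\quad\Longrightarrow\quad b\notin A(K),\quad x^*=x_\zeta.\tag{4.7}$$
Since $\psi$ is superlinear and $\sigma>0$, we have $\langle x_\zeta,a\rangle>0$ for all large $|\zeta|$. Fix an open ball $O\subset\mathbb R^l$ on which this holds.

*Step 4. We find many nearly flat lines.* Put $\Gamma=|\omega|_1\ge1$. Call $q\in\mathbb Z^m$ *good at level $j$* if
$$-(\Gamma+3)\varepsilon_j\le\langle q/N_j,\omega\rangle-\sigma\le-(\Gamma+1)\varepsilon_j.$$
Let $Y_j$ be the set of points $\pi\chi(q/N_j)$ with $q$ good at level $j$.

Take any $\zeta\in\mathbb R^l$ and put $y=\nabla\psi(z_\zeta)$, so that $\langle y,\omega\rangle=\sigma$. Apply (4.6), translated by $\lfloor N_jy'\rfloor$. For large $j$, it gives a good $q$ with $|q'-N_jy'|_\infty\le2R_j+1$. Goodness then implies $|q_m-N_jy_m|\le CR_j$. By (4.4), the set $Y_j$ is therefore $\delta_j$-dense in $\mathbb R^l$, where
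$$\delta_j=CC_jR_j/N_j=N_j^{-(m-1/\gamma)/l+o(1)}.$$
Let $E$ be the set of $\zeta\in O$ lying within $\rho_j/2$ of $Y_j$ for infinitely many $j$. Since $\rho_j=N_j^{-1+o(1)}$, Lemma 2.4 yields $\dim E\ge m-1/\gamma$.

*Step 5. These lines produce slow data.* Fix $\zeta\in E$ and a corresponding $j$, and put $r_j=\rho_j/\Gamma$. There is an interval of values of $s$, of length $r_j$, on which $(\zeta,0)+s\omega$ lies in the cube of (4.5) for a good $q$. On this interval,
$$-(2\Gamma+3)\varepsilon_j\le F_\zeta'<0.$$
By convexity, $s_\zeta$ lies to the right of the interval, and
$$0\le\Delta_j:=F_\zeta(s_\zeta-r_j)-F_\zeta(s_\zeta)\le C\varepsilon_jr_j=o\bigl(r_j^{1+1/\gamma}\bigr).$$
The point $x_j=x_\zeta-r_ja+(0,\Delta_j)$ belongs to $K$. For $b$ as in (4.7), the relation $Aa=0$ gives $f(x_j)-f(x^*)=O(\Delta_j)$. Moreover,
$$\langle\theta'(x^*),x_j-x^*\rangle=-r_j\langle x_\zeta,a\rangle+o(r_j).$$
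Lemma 4.1(ii) shows that $b\in\Sigma_\gamma$.

Finally, send $b$ to the first $l$ coordinates of $J^{-1}P_{A(K)}b$, together with $\operatorname{dist}(b,A(K))$. This mapping is Lipschitzian, and the image of $\Sigma_\gamma\setminus A(K)$ contains $E\times(0,\infty)$. Hence
$$\dim\bigl(\Sigma_\gamma\setminus A(K)\bigr)\ge\dim E+1\ge m+1-1/\gamma.\qquad∎$$

## 5. Application to typical constrained least squares problems

**Theorem 5.1.** *Let $K\subset\mathbb R^d$ be nonempty, closed, and convex. For almost every $m\times d$ matrix $A$ and almost every $b\in D$, the sequence generated by Algorithm 1.1 satisfies*
$$\|u_n-\hat A_{K,\theta}(b)\|=O(1/n).$$
*For these data, the error is not $o(1/n)$ unless $\hat A_{K,\theta}(b)$ minimizes $\theta$ on the whole space.*

*Proof.* The boundary of the convex set $A(K)$ is a null set. So the upper bound follows from Theorem 3.1 with $\gamma=1$ and Theorem 4.4(iii). For the last assertion, (1.2) and $\|y_n-x^*\|\le e_{n-1}$ give
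$$e_n+e_{n-1}\ge(1-\bar\alpha)\frac cn\|\theta'(y_n)\|,$$
and $\theta'(y_n)\to\theta'(x^*)$. ∎

Two cases are left open. We give no rate for data in $A(K)$ that lie on its boundary. For $m\ge2$, we also do not decide whether Theorem 4.4(i) extends to $\gamma=1/m$; by Theorem 4.5, it extends to no larger exponent.
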